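# Frustration, Curvature and All-Temperature Uniqueness in Loopy Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Watanabe and Fukumizu proved that Loopy Belief Propagation (LBP) has a unique fixed point, at any interaction strength, for unattractive binary pairwise models with two cycles. We construct examples of this phenomenon on lattices of arbitrary size. A packing of frustrated cycles defines a curvature at each vertex. We prove that the fixed point is unique if this curvature is nonnegative, the fields vanish, and the strengths along each packed cycle are nearly equal. For the triangular, kagome and pyrochlore antiferromagnets and the fully frustrated square and honeycomb lattices, uniqueness survives fields and strength variations up to an absolute constant, independent of temperature and size. On the square lattice this constant cannot exceed $\log 2$.

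## 1 Introduction

Loopy Belief Propagation (LBP) approximates the marginals of a graphical model by passing messages along its edges. Its fixed points are the stationary points of the Bethe free energy [1]. A basic question is when there is only one of them.

Most answers require weak interactions. On a $d$-regular graph with interactions $\pm J$, for instance, the spectral condition of Mooij and Kappen [2] reads $(d-1)\tanh J<1$. Watanabe and Fukumizu [3, Corollary 4] found that frustration can take the place of weakness. Using their zeta function formula, they proved uniqueness at all strengths for graphs with two independent cycles, provided that the model is not equivalent to an attractive one. Watanabe [4] later classified the signed graphs on which uniqueness holds for all strengths and all fields. Such a graph cannot contain a connected attractive subgraph with two cycles, so this line of results stops well short of lattices.

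There is evidence that more is true in zero field. Leisenberger et al. [5] observe a unique minimum at every temperature for the antiferromagnet on four vertices. For the fully frustrated square lattice, Tindall et al. [6] reduce LBP to four periodically repeated messages and find only the trivial fixed point. That reduction leaves open the existence of fixed points with other periods.

This paper treats all fixed points at once, by an inequality for a single frustrated cycle.

Its first application is a uniqueness condition for zero field and nearly equal strengths, with no upper bound on the strengths. For a graph drawn on a surface with every face frustrated, the condition is that the combinatorial curvature [7] be nonnegative:
$$1-\frac{d_i}{2}+\sum_{\text{faces }C\ni i}\frac1{|C|}\ \ge\ 0\qquad\text{at every vertex } i .$$
The classical models of Wannier [8] and Villain [9] satisfy it with equality.

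Second, we show that on lattices the conclusion tolerates small fields, uniformly in the temperature and the size. To our knowledge, these are the first uniqueness theorems for LBP on two- and three-dimensional lattices that hold at all temperatures in weak fields.

Finally, we give examples that limit further improvement. On the square lattice, a bounded perturbation creates new fixed points at low temperature. Hence no criterion that ignores the fields, including those of [3, 4], can yield our result there. Uniqueness also cannot be strengthened to stability.

## 2 Loopy belief propagation and its fixed point equation

Let $G=(V,E)$ be a finite connected graph with at least one edge and with degrees $d_i$. Parallel edges are allowed, but loop-edges are not. We consider
$$p(\sigma)\propto\exp\Big(\sum_{e=ij\in E}J_e\sigma_i\sigma_j+\sum_{i\in V}h_i\sigma_i\Big),\qquad \sigma\in\{\pm1\}^V,$$
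with $J_e\neq0$. We call $|J_e|$ the *strength* of $e$ and put $t_e=\tanh J_e$. A cycle is *frustrated* if it has an odd number of negative edges. Two parallel edges form a cycle of length two.

Write the message from $j$ to $i$ along $e$ as $\exp(\eta_{j\to i}\sigma_i)$. The LBP fixed points are the solutions of
$$\tanh\eta_{j\to i}=t_e\tanh(H_j-\eta_{i\to j}),\qquad H_i=h_i+\sum_{e=ij}\eta_{j\to i}.\tag{1}$$
The mean of the belief at $i$ is $m_i=\tanh H_i$.

As in Welling and Teh [10], we eliminate the messages in favor of the means. For $t=\tanh J$, put
$$c=\cosh 2J=\frac{1+t^2}{1-t^2},\qquad s=\sinh 2J=\frac{2t}{1-t^2},\qquad \alpha=e^{-2J}=\frac{1-t}{1+t},$$
and for $x,y\in(-1,1)$ define
$$r_t(x,y)=\operatorname{arsinh}\frac{cx-sy}{\sqrt{1-x^2}} .$$

**Lemma 1.** *The fixed points of LBP correspond bijectively to the solutions $m\in(-1,1)^V$ of*
$$\Gamma(m)_i:=\sum_{e=ij}r_{t_e}(m_i,m_j)-(d_i-2)\operatorname{artanh}m_i=2h_i\qquad(i\in V).\tag{2}$$
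*At a fixed point, $r_{t_e}(m_i,m_j)=H_i-2\eta_{j\to i}$.*

*Proof.* Consider the distribution proportional to $\exp(J\sigma_i\sigma_j+a\sigma_i+b\sigma_j)$. The map from $(a,b)$ to its means $(x,y)$ is the mean map of a minimal exponential family, so it is a bijection from $\mathbb R^2$ onto $(-1,1)^2$. With $A=\tanh a$ and $B=\tanh b$,
$$x=\frac{A+tB}{1+tAB},\qquad y=\frac{B+tA}{1+tAB},\qquad cx-sy=\frac{A-tB}{1+tAB}.$$
Define $\eta$ by $\tanh\eta=tB$. Then $x=\tanh(a+\eta)$ and $cx-sy=\sinh(a-\eta)/\cosh(a+\eta)$. Therefore
$$r_t(x,y)=a-\eta=\operatorname{artanh}x-2\eta .$$
At a fixed point, take $a=H_i-\eta_{j\to i}$ and $b=H_j-\eta_{i\to j}$. The second equation of (1) then becomes (2). Conversely, a solution of (2) determines $(a,b)$ and the two messages on every edge, and these satisfy (1). ∎

## 3 Edge function and frustrated cycles

### 3.1 Edge function and series law

Define
$$g(x)=x\operatorname{artanh}x,\qquad D_t(x,y)=x\,r_t(x,y)+y\,r_t(y,x).$$
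These functions arise from pairing (2) with $m$:
$$m\cdot\Gamma(m)=\sum_{e=ij}D_{t_e}(m_i,m_j)-\sum_i(d_i-2)\,g(m_i).\tag{3}$$
We have $D_t(x,y)=D_t(y,x)=D_{-t}(x,-y)$ and
$$D_0(x,y)=g(x)+g(y),\qquad D_t(x,x)=2x\operatorname{arsinh}\frac{\alpha x}{\sqrt{1-x^2}} .\tag{4}$$

Put $Q=s(x^2+y^2)-2cxy$ and $R=\sqrt{1+sQ}$, so that $R^2=1-x^2+(cx-sy)^2>0$. Differentiation gives
$$\partial_xr_t(x,y)=\frac{c-sxy}{(1-x^2)R},\qquad \partial_yr_t(x,y)=-\frac sR,\qquad \partial_Jr_t(x,y)=\frac{2(sx-cy)}R.\tag{5}$$
It follows that
$$\partial_xD_t(x,y)=\varphi_x(cx-sy),\qquad \partial_JD_t(x,y)=\frac{2Q}{\sqrt{1+sQ}},\tag{6}$$
where
$$\varphi_x(v)=\operatorname{arsinh}\frac v{\sqrt{1-x^2}}+\frac{v}{(1-x^2)\sqrt{1-x^2+v^2}} .$$
The function $\varphi_x$ does not depend on $t$. It is odd, strictly increasing, and concave on $[0,\infty)$.

**Lemma 2.** *The following hold for arguments in $(-1,1)$.*

1. *(Series law.) $D_{t_1}(x,v)+D_{t_2}(v,y)\ge D_{t_1t_2}(x,y)$.*
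2. *$D_t(x,y)\ge|g(x)-g(y)|$, and $D_t(x,y)>0$ unless $x=y=0$.*
3. *$D_t(x,y)+D_{-t}(x,y)\ge2g(x)+2g(y)$, strictly if $t\ne0$ and $(x,y)\neq(0,0)$.*
4. *If $t\ge0$, $x\ge x'$ and $y\ge y'$, then $D_t(x,y)+D_t(x',y')\le D_t(x,y')+D_t(x',y)$. In particular, $D_t(x,y)\le D_{-t}(x,y)$ for $t,x,y\ge0$.*

*Proof.* (1) By (6), the derivative of the left side in $v$ is $\varphi_v(c_1v-s_1x)+\varphi_v(c_2v-s_2y)$. It has the sign of $v-v_*$, where $v_*=(s_1x+s_2y)/(c_1+c_2)\in(-1,1)$. So the minimum is at $v_*$, and there $r_{t_1}(v_*,x)+r_{t_2}(v_*,y)=0$.

The constants belonging to $t_1t_2$ are $c=(1+c_1c_2)/(c_1+c_2)$ and $s=s_1s_2/(c_1+c_2)$. They satisfy $c_1x-s_1v_*=cx-sy$ and $c_2y-s_2v_*=cy-sx$. Hence the minimum equals $D_{t_1t_2}(x,y)$.

(2) Part 1 with $t_2=0$ gives $D_t(x,v)+g(v)\ge g(x)$, and $D_t$ is symmetric. Thus $D_t(x,y)=0$ forces $y=\pm x$, and then (4) forces $x=0$.

(3) Equality holds at $J=0$. For $J>0$, let $R_\pm$ be the values of $R$ at $(x,\pm y)$. Since $Q/R=(R-R^{-1})/s$, the derivative of the left side in $J$ is
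$$\frac2s\,(R_++R_-)\Big(1-\frac1{R_+R_-}\Big).$$
It is positive for $(x,y)\ne(0,0)$, because
$$(R_+R_-)^2=1+2s^2\big(x^2(1-y^2)+y^2(1-x^2)\big)+s^4(x^2-y^2)^2 .$$

(4) By (6), $\partial_xD_t$ is nonincreasing in $y$. For the last assertion take $x'=0$ and $y'=-y$. ∎

We need one more estimate, whose proof is in Supplement A.

**Lemma 3.** *Let $0<t<1$ and $0\le y\le x<1$. Put $P=D_t(y,y)$ and $W=D_t(x,y)-P$. Then $W\ge0$ and*
$$D_{t^2}(x,y)+2\big(g(x)-g(y)\big)\le\tfrac{38}{13}P+\tfrac{29}6W .$$

### 3.2 Main inequality

A frustrated cycle of length $\ell$ is called *admissible* if

- **(a)** $\ell\ge3$ and its strengths differ from one another by at most $1/(30\ell^2)$, or
- **(b)** $\ell$ is even and opposite edges have equal strengths.

Neither condition bounds the strengths from above.

**Theorem 1 (Main inequality).** *Let $C$ be an admissible cycle of length $\ell$. Then*
$$\mathcal E_C(m):=\sum_{e=ij\in C}D_{t_e}(m_i,m_j)-\frac4\ell\sum_{i\in C}g(m_i)$$
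*is positive unless $m$ vanishes on $C$. In case (a), moreover,*
$$\mathcal E_C(m)\ge\frac{D_t(x,x)}{100\,\ell},\tag{7}$$
*where $x=\max_{i\in C}|m_i|$ and $t=\min_{e\in C}|t_e|$.*

*Proof.* Write $S$ for the sum over the edges and $U=\sum_{i\in C}g(m_i)$.

**Step 1: case (b).** Two antipodal vertices $i,j$ cut $C$ into two paths. The products of the $t_e$ along these paths are $T$ and $-T$ for some $T\ne0$. By parts 1 and 3 of Lemma 2, $S\ge2g(m_i)+2g(m_j)$, strictly unless $m_i=m_j=0$. Averaging over the antipodal pairs proves the claim.

**Step 2: equal strengths.** Suppose that $|t_e|=t$ on $C$. We show by induction that
$$\ell S-4U\ge\tfrac1{13}D_t(x,x)\qquad(\ell\ge3).\tag{8}$$
The induction step uses only that the left side is nonnegative for length $\ell-1$. For length two this follows from Step 1.

Changing the sign of $m_i$ and of both edges at $i$ affects neither $S$, $U$ nor frustration. So we may assume that all $m_i\ge0$. By part 4 of Lemma 2, we may also assume that exactly one edge is negative. Choose a vertex with value $x$. If the negative edge meets it, change signs at the other end of that edge.

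Both edges at the chosen vertex are now positive. Its neighbors have values $y$ and $z$, which we label so that $z\le y$ and $0\le y\le x$. Define $P$ and $W$ as in Lemma 3.

First delete the chosen vertex and join its neighbors by a positive edge. The result is a frustrated cycle of length $\ell-1$. By part 4 of Lemma 2, the edge sum has decreased by
$$D_t(x,y)+D_t(x,z)-D_t(y,z)\ \ge\ 2D_t(x,y)-D_t(y,y)=P+2W .$$
The induction hypothesis therefore gives
$$(\ell-1)S-4\big(U-g(x)\big)\ge(\ell-1)(P+2W).\tag{9}$$

Next return to $C$, and apply the series law to the path complementary to the edge between the values $x$ and $y$. With $T=t^{\ell-1}$, part 3 of Lemma 2 gives
$$S\ge D_t(x,y)+D_{-T}(x,y)\ge P+W+2g(x)+2g(y)-D_T(x,y).$$
The series law also gives $D_T(x,y)\le D_{t^2}(x,y)+(\ell-3)P$. Hence, by Lemma 3,
$$S-4g(x)\ge\big(4-\ell-\tfrac{38}{13}\big)P-\tfrac{23}6W.\tag{10}$$

Adding (9) and (10), we obtain
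$$\ell S-4U\ge\tfrac1{13}P+\big(2\ell-\tfrac{35}6\big)W\ge\tfrac1{13}(P+2W).$$
Finally, $P+2W\ge D_t(x,x)$ by part 4 of Lemma 2. This proves (8).

**Step 3: case (a).** Let the strengths lie in $[J,J+\delta]$, with $t=\tanh J$ and $\delta=1/(30\ell^2)$. For a positive interaction and $|u|,|v|\le x$,
$$Q(u,v)=s(u-v)^2-2\alpha uv\ge Q(x,x).$$
The map $Q\mapsto Q/\sqrt{1+sQ}$ is increasing, so (6) gives $\partial_JD(u,v)\ge\partial_JD(x,x)$. Integrate from $J$ to $|J_e|$. By (4) and the concavity of arsinh,
$$D_{|t_e|}(u,v)-D_t(u,v)\ge(e^{-2\delta}-1)D_t(x,x)\ge-2\delta D_t(x,x).$$
For a negative edge, apply this with $-v$ in place of $v$. Summing over the $\ell$ edges and using (8), we get
$$\mathcal E_C(m)\ge\Big(\frac1{13}-\frac1{15}\Big)\frac{D_t(x,x)}\ell ,$$
which implies (7). ∎

## 4 Application to uniqueness on frustrated lattices

A *packing* is a family of frustrated cycles with weights $w_C>0$ such that $w_e:=\sum_{C\ni e}w_C\le1$ for every edge $e$. Its *curvature* at a vertex $i$ is
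$$\kappa_i=1-\frac{d_i}2+2\sum_{C\ni i}\frac{w_C}{|C|}.\tag{11}$$

Let $G$ be drawn on a closed surface, with all faces discs bounded by frustrated cycles. Giving each face the weight $1/2$ turns (11) into the curvature of the introduction, and $\sum_i\kappa_i$ into the Euler characteristic of the surface. For comparison, the Bethe free energy is convex exactly when $|V|-|E|\ge0$ [3]. The next theorem in effect allows frustrated cycles to be filled in as faces.

**Theorem 2.** *Suppose that $h=0$ and that $G$ has a packing by admissible cycles with $\kappa_i\ge0$ for all $i$. Then the uniform messages are the only fixed point of LBP.*

*Proof.* Clearly $m=0$ solves (2). For any solution $m$, equation (3) can be regrouped as
$$0=\sum_Cw_C\,\mathcal E_C(m)+\sum_{e=ij}(1-w_e)D_{t_e}(m_i,m_j)+2\sum_i\kappa_i\,g(m_i).$$
Every term is nonnegative, so every term vanishes. If $i$ lies on a packed cycle, then $m_i=0$ by Theorem 1. Otherwise the edges at $i$ have $w_e=0$, and $m_i=0$ by part 2 of Lemma 2. ∎

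**Example 1.** Take equal strengths and periodic boundary conditions, with periods large enough that the faces below are cycles. Theorem 2 applies at every temperature to the following zero-field models.

| Model | $d_i$ | Packed cycles at a vertex | $w_C$ | $\kappa_i$ |
|---|---|---|---|---|
| Triangular antiferromagnet | 6 | 6 triangles | 1/2 | 0 |
| Fully frustrated square lattice | 4 | 4 squares | 1/2 | 0 |
| Fully frustrated honeycomb lattice | 3 | 3 hexagons | 1/2 | 0 |
| Kagome antiferromagnet | 4 | 2 triangles | 1 | 1/3 |
| Pyrochlore antiferromagnet | 6 | 6 triangles | 1/2 | 0 |

It also applies to every fully frustrated edge-to-edge tiling of a flat torus by regular polygons, since $\kappa_i=0$ says that the angles at $i$ add up to $2\pi$. Fully frustrated rectangular grids with free boundary are covered as well. By condition (b), the horizontal and vertical strengths of the square lattice may be chosen independently.

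The assumption $h=0$ can be relaxed by an amount that depends on neither the temperature nor the size.

**Theorem 3.** *For all $L$ and $B$ there is an $\varepsilon>0$ with the following property. Suppose that*

- *$G$ has a packing by cycles of lengths between $3$ and $L$, with $\kappa_i\ge0$ and $\sum_{C\ni i}w_C\ge1/2$ at every vertex;*
- *every ball of radius $n$ in $G$ has at most $B(n+1)^B$ vertices;*
- *for some $J>0$, all strengths lie in $[J,J+\varepsilon]$, and all $|h_i|\le\varepsilon$.*

*Then LBP has a unique fixed point. In particular, one absolute constant $\varepsilon$ serves all five lattices in the table.*

The proof is in Supplement B. It constructs a fixed point with means of order $\varepsilon e^{-2J}$, and shows that the main inequality survives when it is centered at that point.

## 5 Limits of the uniqueness conditions

Let $\Lambda_n$ be the square lattice on $(\mathbb Z/n\mathbb Z)^2$, with $n\ge4$ even. Make the edge from $(k,l)$ to $(k+1,l)$ negative when $k+l$ is even, and make all other edges positive. Every face then has exactly one negative edge, and so does every vertex.

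**Theorem 4.**

1. *On $\Lambda_n$, give the negative edges strength $J$, the positive edges strength $J+\delta$, and every vertex the field $h$, where $h,\delta\ge0$. If $h+\delta>\log2$, then LBP has at least three fixed points for all sufficiently large $J$. So the tolerance in Theorem 3 cannot exceed $\log2$ on this lattice, even if only the fields or only the strengths are perturbed.*
2. *The zero-field antiferromagnet with equal strengths on a periodic face-centered cubic lattice has more than one fixed point at all sufficiently large strengths.*
3. *For graphs with parallel edges, Theorem 2 becomes false if the coefficient $2$ of the sum in (11) is replaced by any larger number.*

*Proof.* Suppose that every vertex has $a$ positive edges of strength $J+\delta$, has $b\ge1$ negative edges of strength $J$, and has field $h$. By Lemma 1, the constant vector $m_i=\tanh H$ is a fixed point exactly when $f(H)=2h$, where
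$$f(H)=a\operatorname{arsinh}\big(e^{-2(J+\delta)}\sinh H\big)+b\operatorname{arsinh}\big(e^{2J}\sinh H\big)-(a+b-2)H .$$
We have $f(0)=0$, and $f(H)\to\infty$ as $H\to\infty$. Also $f(1)\to\infty$ as $J\to\infty$.

Fix $\xi>0$ and define $H_*$ by $\sinh H_*=\xi e^{2(J+\delta)}$. As $J\to\infty$, we have $H_*=2(J+\delta)+\log(2\xi)+o(1)$, and so
$$f(H_*)=a\operatorname{arsinh}\xi-(a-2)\big(\log(2\xi)+2\delta\big)-2(a-b-2)J+o(1).\tag{12}$$

For part 1, take $(a,b)=(3,1)$ and $\xi=1/\sqrt8$. The limit of (12) is $2\log2-2\delta<2h$. Thus for large $J$ the equation $f=2h$ has a root in each of $[0,1)$, $(1,H_*)$ and $(H_*,\infty)$.

For the other parts, put $h=\delta=0$. If $a-b\ge3$, then (12) tends to $-\infty$, so $f$ has a positive root in addition to $0$.

In the face-centered cubic antiferromagnet, reversing the spins in alternate horizontal layers gives $(a,b)=(8,4)$. This proves part 2.

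For part 3, join two vertices by $b+3$ positive and $b$ negative edges. Pack $b$ disjoint frustrated cycles of length two, each with weight one. With the coefficient $2+\gamma$ in (11), the curvature would be $(\gamma b-1)/2$, which is nonnegative for large $b$. ∎

Part 1 with $\delta=0$ shows that the very interactions covered by Theorem 2 admit several fixed points for other fields. The index argument of [3] bounds the correlations without reference to the fields, so it cannot reach these models. Part 2 shows that being covered by frustrated triangles is not enough. There each edge lies in four triangles, and the uniform packing has curvature $-1$.

## 6 Application to stability analysis

A local minimum of the Bethe free energy can be an unstable fixed point [3, 11], and small models whose only fixed point is not reached by LBP have been found numerically [12]. Tindall et al. [6] report an instability of the trivial fixed point on the fully frustrated square lattice. Theorem 2 shows that no other fixed point takes its place.

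**Corollary 1.** *Let $h=0$ and let all strengths equal $J$. In each of the following cases, parallel LBP has exactly one fixed point, and it is unstable for every damping strength in $[0,1)$:*

- *the lattice $\Lambda_n$, with $4\mid n$ and $\tanh J>1/\sqrt2$;*
- *the triangular antiferromagnet on $(\mathbb Z/n\mathbb Z)^2$, with $3\mid n$ and $\tanh J>2/3$.*

*Proof.* Uniqueness follows from Theorem 2. At the uniform messages, the derivative of the update is $t\mathcal M$, where $t=\tanh J$ and $\mathcal M$ is the signed non-backtracking matrix. Let $\mathcal A$ be the signed adjacency matrix. For a $d$-regular graph, the multivariable Ihara formula [3, Theorem 2] gives
$$\det(I-u\mathcal M)=(1-u^2)^{|E|-|V|}\det\big(I-u\mathcal A+(d-1)u^2I\big).$$
So each eigenvalue $\lambda$ of $\mathcal A$ yields eigenvalues $\mu$ of $\mathcal M$ with $\mu^2-\lambda\mu+d-1=0$.

On $\Lambda_n$, the two paths across each face cancel. Hence $\mathcal A^2=4I-(X^2+X^{-2})+(Y^2+Y^{-2})$, where $X$ and $Y$ are the horizontal and vertical shifts. When $4\mid n$ this matrix has the eigenvalue $8$. Since $\Lambda_n$ is bipartite, $\lambda=2\sqrt2$ occurs, and $\operatorname{Re}\mu=\sqrt2$.

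On the triangular lattice, a proper coloring by the cube roots of unity is an eigenvector with $\lambda=3$, and $\operatorname{Re}\mu=3/2$.

In both cases $\operatorname{Re}(t\mu)>1$. With damping $\theta\in[0,1)$, the eigenvalue $\theta+(1-\theta)t\mu$ still has real part greater than one. ∎

## 7 Concluding remarks

Uniqueness at unbounded interaction strength, found in [3] for graphs with two cycles, extends to frustrated lattices of any size when the fields are small and the strengths are nearly equal. Our theorems do not contain Corollary 4 of [3], which allows all fields and all strengths. Theorem 4 shows that this freedom is unavailable on the square lattice.

Two quantitative questions remain open. We have not determined the best tolerance on the square lattice, which lies in $(0,\log2]$. Also, our proof that the coefficient in (11) is optimal uses parallel edges. We do not know whether uniqueness persists on simple graphs of slightly negative curvature, such as fully frustrated maps with three heptagons at each vertex.

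---

# Supplementary Material

## A Proof of Lemma 3

By continuity we may assume $y>0$. Put $k=13/6$ and $\rho=r_t(y,y)$, so that $\sinh\rho=\alpha y/\sqrt{1-y^2}$ and $P=2y\rho$. Let $t'$ be the interaction whose parameter $\alpha'$ is
$$\alpha'=\alpha\,\frac{\sinh(\rho/k)}{\sinh\rho}.$$
Then $D_{t'}(y,y)=P/k$. Convexity of sinh gives $\alpha'\le\alpha/k$. Since $\sinh(\rho/k)\ge\rho/k$ and $\sinh\rho/\rho\le\cosh\rho\le1+\frac12\sinh^2\rho$, we also have
$$\frac1{\alpha'}\le\frac k\alpha+\frac{k\alpha y^2}{2(1-y^2)} .$$
The parameter belonging to $t^2$ is $\alpha''=2\alpha/(1+\alpha^2)$.

For $\xi\in[y,x]$, put $\mu=(\xi+y)/2$ and $\nu=(\xi-y)/2$. Let $v$, $v'$ and $v''$ be the values of $c\xi-sy$ for the interactions $t$, $t'$ and $t^2$. Then $v=\alpha\mu+\nu/\alpha>0$, and likewise for $v'$ and $v''$. By (6),
$$W=\int_y^x\varphi_\xi(v)\,d\xi\ge0 .$$

We have $\nu\le\mu$. Since $\nu\le(1-y)/2$, we also have
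$$\frac{\nu y^2}{2(1-y^2)}\le\frac{y^2}{4(1+y)}\le\frac y8\le\frac\mu8 .$$
Consequently
$$v'\le\Big(\frac1k+\frac k8\Big)\alpha\mu+\frac{k\nu}\alpha\le\alpha\mu+\frac{13\nu}{6\alpha},\qquad v''\le\frac52\alpha\mu+\frac\nu{2\alpha}.$$
Hence $2v'+v''\le\frac{29}6v$. On $[0,\infty)$ the function $\varphi_\xi$ is increasing and concave, and it vanishes at zero. Therefore
$$2\varphi_\xi(v')+\varphi_\xi(v'')\le3\varphi_\xi\big(\tfrac{29}{18}v\big)\le\tfrac{29}6\varphi_\xi(v).$$
Integrating over $\xi\in[y,x]$ gives
$$2D_{t'}(x,y)+D_{t^2}(x,y)\le\tfrac{12}{13}P+D_{t^2}(y,y)+\tfrac{29}6W .$$
By Lemma 2, $D_{t^2}(y,y)\le2P$ and $D_{t'}(x,y)\ge g(x)-g(y)$. The lemma follows. ∎

## B Proof of Theorem 3

Take $\varepsilon\le1/(30L^2)$, so that every packed cycle satisfies condition (a). Put $\alpha=e^{-2J}$ and $t=\tanh J$. The positive constants $K_1,K_2,\dots$ and $a$ below depend only on $L$ and $B$. Since $\sum_{C\ni i}w_C\le d_i/2$, the condition $\kappa_i\ge0$ forces $d_i\le6$.

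For an edge $e=ij$, let $\Gamma_e(m)$ have the entries $r_{t_e}(m_i,m_j)$ at $i$ and $r_{t_e}(m_j,m_i)$ at $j$. For a packed cycle $C$ and $i\in C$, put
$$\Gamma_C(m)_i=\sum_{e\in C}\Gamma_e(m)_i-\frac4{|C|}\operatorname{artanh}m_i .$$
All other entries are zero. Then $m\cdot\Gamma_C(m)=\mathcal E_C(m)$ and
$$\Gamma(m)=\sum_Cw_C\Gamma_C(m)+\sum_e(1-w_e)\Gamma_e(m)+\big(2\kappa_i\operatorname{artanh}m_i\big)_{i\in V}.\tag{13}$$

By (5), the Jacobian of $\Gamma_e$ is symmetric. It is positive semidefinite, because
$$c-sxy>|s|(1-|xy|)\ge|s|\sqrt{(1-x^2)(1-y^2)} .$$
So the last two terms of (13) are monotone maps of $m$.

**Step 1: a bound uniform in $J$.** Let $x=\max_{i\in C}|m_i|$ and $H=\operatorname{artanh}x$. We claim that
$$\mathcal E_C(m)\ge K_1\,x\min(1,x/\alpha).\tag{14}$$

Suppose first that $\alpha\cosh H\ge1/(4L)$. By (7) and (4), $\mathcal E_C(m)$ is at least a constant times $x^2$. Moreover, either $\alpha\ge1/(8L)$ or $\cosh H\ge2$. In both cases $\min(1,x/\alpha)\le8Lx$, and (14) follows.

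Now suppose that $\alpha\cosh H<1/(4L)$. Put $Y=\sinh H/(L\alpha)$, so that $Y\ge2\sinh2H$. Let $T=\prod_{e\in C}|t_e|\ge t^L$. Subadditivity of tanh gives $(1-T)/(1+T)\le L\alpha$.

Apply the series law around the whole cycle, starting at a vertex where $|m_i|=x$. It bounds the edge sum below by $D_{-T}(x,x)\ge2x\operatorname{arsinh}Y$. The vertex term of $\mathcal E_C$ is at most $4xH\le2x\operatorname{arsinh}(Y/2)$. Thus
$$\mathcal E_C(m)\ge2x\big(\operatorname{arsinh}Y-\operatorname{arsinh}(Y/2)\big)\ge\frac{xY}{\sqrt{1+Y^2}} .$$
Since $Y\ge x/(L\alpha)$, this gives (14).

**Step 2: a small fixed point.** Rescale by $m=\alpha\xi$. On every edge, $\alpha c$ and $\alpha|s|$ are at most $e^{2\varepsilon}$. So on $\|\xi\|_\infty\le1/2$, the first and second derivatives of $r_{t_e}(\alpha\xi_i,\alpha\xi_j)$ and $\operatorname{artanh}(\alpha\xi_i)$ with respect to $\xi$ are bounded by an absolute constant.

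Letting $\xi\to0$ in (14) shows that the symmetric Jacobian of $\xi\mapsto\Gamma_C(\alpha\xi)$ at zero is at least $(K_1/L)I$ on the coordinates of $C$. Hence there is an $a\in(0,1/2]$ such that $\Gamma_C$ is strictly monotone in those coordinates on the cube $\max_{i\in C}|m_i|\le a\alpha$.

Let $A$ be the Jacobian of $\xi\mapsto\Gamma(\alpha\xi)$ at zero. By (13) and the assumption $\sum_{C\ni i}w_C\ge1/2$, we have $K_2I\preceq A\preceq K_3I$. We bound its inverse by polynomial approximation, in the manner of [13].

A row of $(I-A/K_3)^n$ is supported on a ball of radius $n$ and has Euclidean norm at most $(1-K_2/K_3)^n$. The Neumann series and the Cauchy–Schwarz inequality give
$$\|A^{-1}\|_{\infty\to\infty}\le\frac1{K_3}\sum_{n\ge0}\sqrt{B(n+1)^B}\,\Big(1-\frac{K_2}{K_3}\Big)^n=:K_4 .$$

Consider the map $\xi\mapsto\xi-A^{-1}(\Gamma(\alpha\xi)-2h)$ on the cube $\|\xi\|_\infty\le4K_4\varepsilon$. Its derivative vanishes at zero, so it is a $\frac12$-contraction when $\varepsilon$ is small. It moves the origin by at most $2K_4\varepsilon$, so it preserves the cube. Therefore (2) has a solution $m^*$ with
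$$\|m^*\|_\infty\le4K_4\varepsilon\alpha .$$
We require $4K_4\varepsilon\le a$.

**Step 3: there is no other fixed point.** Let $m$ be any solution of (2), let $C$ be a packed cycle, and put $x=\max_{i\in C}|m_i|$. Then
$$\|\Gamma_C(m)\|_\infty\le K_5\,x/\alpha.\tag{15}$$
For $x\le1/2$ this follows from $|\operatorname{arsinh}u|\le|u|$. For $x>1/2$, note that (1) implies $|\eta_{j\to i}|\le|J_e|$. By Lemma 1, every $|H_i|$ and every $|r_{t_e}(m_i,m_j)|$ is then at most $\varepsilon+8(J+\varepsilon)$, which is bounded by a constant times $1/\alpha$. The estimate (15) applies to $m^*$ as well.

Put
$$\Delta_C=(m-m^*)\cdot\big(\Gamma_C(m)-\Gamma_C(m^*)\big).$$
If $x\le a\alpha$, then Step 2 gives $\Delta_C>0$ unless $m=m^*$ on $C$. If $x>a\alpha$, then $\|m^*\|_\infty<x$, and (14) and (15) give
$$\Delta_C\ge\mathcal E_C(m)-|m^*\cdot\Gamma_C(m)|-|(m-m^*)\cdot\Gamma_C(m^*)|\ge\big(K_1a-12LK_4K_5\,\varepsilon\big)x .$$
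This is positive once $\varepsilon$ is small enough in terms of $L$ and $B$.

Since $\Gamma(m)=\Gamma(m^*)$, the decomposition (13) yields $\sum_Cw_C\Delta_C\le0$. Hence $m=m^*$ on every packed cycle. These cycles cover $V$, so $m=m^*$. ∎
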